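# On Low Dimensional Sampling Trajectories of Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion and flow matching models produce a sample by following an ODE in thousands of dimensions, yet each trajectory is observed to stay close to a subspace of very small dimension. We determine how much of this phenomenon holds for the exact flow of an arbitrary data distribution: (i) We show that the bending of a trajectory is controlled by the decrease of one scalar function, the optimal denoising error. (ii) We deduce that $k$ principal components leave an expected squared residual of at most $0.9\,v/k^3$, where $v$ is the total variance of the data. This needs no smoothness and holds in every dimension. (iii) We give a version that is uniform in time and applies to every bounded noise schedule. (iv) We prove that the exponent is optimal. Over distributions on $n$ points in $\mathbb R^d$ with variance at most $v$, the worst residual is of order $\min\{v,d,\log n\}/k^3$, once this minimum exceeds a constant multiple of $k^3$.

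## 1 Introduction

Diffusion models (Song et al., 2021) and flow matching (Lipman et al., 2023; Liu et al., 2023) turn noise into data by solving an ordinary differential equation (ODE),

$$\dot x_t=u_t(x_t),\qquad x_0\sim\mathcal N(0,I_d),\qquad t\in[0,1].\tag{1}$$

Although $d$ is large, principal component analysis (PCA) of a single trajectory finds two or three directions that account for nearly all of it (Wang & Vastola, 2023; Zhou et al., 2024; Chen et al., 2025). The observation persists across datasets and architectures, and several fast samplers are built on it.

The reason for this regularity is only partly understood. It can be read off the explicit solution when the data is Gaussian. Other approximation bounds assume regularity in time, or deteriorate with the radius of the data. This leaves open whether low dimensionality is a property of particular datasets or of the flow itself, and how fast the residual must decay with the number $k$ of components. For arbitrary data, the best dimension-free rate we know of is $k^{-2}$ per coordinate, which holds for any curve of bounded kinetic energy.

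In this paper we answer both questions. The main step is an inequality for the denoiser along the ODE: its mean squared change between two times is at most the decrease of the optimal denoising error. That error starts at the total variance $v$ of the data and ends at zero, so a trajectory has a fixed budget for bending. Spreading the budget over $k$ straight segments bounds the PCA residual by

$$\frac{9}{10}\cdot\frac{v}{k^3}.$$

Trajectories are smooth in the interior of the time interval, and for Gaussian data the residual decays faster than any power of $k$. Nevertheless, the exponent $3$ cannot be improved. We construct finite datasets whose trajectories turn in a new orthogonal direction at each of many prescribed times. Together, the two bounds give the worst-case residual up to universal constants.

## 2 Preliminaries

Let $X\sim q$ be a random vector in $\mathbb R^d$ with finite total variance $v(q)=\mathbb E\|X-\mathbb EX\|^2$. We call $q$ *normalized* if $v(q)\le d$. Let $Z\sim\mathcal N(0,I)$ be independent of $X$. Throughout, the vector field in (1) is the exact flow matching field,

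$$u_t(x)=\mathbb E[X-Z\mid tX+(1-t)Z=x].$$

It is convenient to use the coordinates $s=t/(1-t)$ and $w_s=x_t/(1-t)$. With $W_s=sX+Z$ and the *denoiser* $D_s(w)=\mathbb E[X\mid W_s=w]$, equation (1) becomes

$$\frac{d}{ds}w_s=\hat x_s,\qquad \hat x_s:=D_s(w_s).\tag{2}$$

A *trajectory* is a random solution of (2) such that $w_s$ has the law of $W_s$ for every $s$. We use only these two properties.

Trajectories exist for every $q$. The field $D_s(w)$ is smooth for $s>0$, the laws of $W_s$ solve its continuity equation, and $\mathbb E\|D_s(W_s)\|^2\le\mathbb E\|X\|^2$. Under these conditions the flow is defined almost everywhere and transports these laws (Ambrosio et al., 2008, Proposition 8.1.8). Since $\mathbb E\int_0^1\|\dot x_t\|^2dt\le\mathbb E\|X-Z\|^2$, the endpoints $x_0\sim\mathcal N(0,I)$ and $x_1\sim q$ exist almost surely and in $L^2$.

The *denoising error* is

$$M(s)=\mathbb E\|X-D_s(W_s)\|^2 .$$

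It is continuous and nonincreasing, with $M(0)=v(q)$ and $M(\infty)=0$. Comparison with affine estimators gives $M(s)\le d/s^2$, and $M(s)\le d/(1+s^2)$ for normalized data. We also use the I-MMSE formula of Guo et al. (2005), with mutual information measured in nats:

$$\int_0^\theta sM(s)\,ds=I(X;W_\theta).\tag{3}$$

## 3 Dimension of sampling trajectories

**The PCA residual.** The error left by the first $k$ principal components of a trajectory is

$$\mathrm{Res}_k=\min_{\dim V\le k}\int_0^1\operatorname{dist}(x_t,V)^2\,dt,\qquad \mathcal R_k(q)=\mathbb E\,\mathrm{Res}_k ,$$

where $V$ ranges over affine subspaces. As in the empirical studies, $V$ is chosen separately for each trajectory. A polygon with $k$ segments lies in an affine subspace of dimension at most $k$, so every polygonal approximation bounds $\mathrm{Res}_k$.

**Other noise schedules.** A general Gaussian path $\gamma_\tau X+\sigma_\tau Z$ has trajectories

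$$\sigma_\tau w_{\gamma_\tau/\sigma_\tau}=(\gamma_\tau+\sigma_\tau)\,x_{t(\tau)},\qquad t(\tau)=\frac{\gamma_\tau}{\gamma_\tau+\sigma_\tau}\tag{4}$$

(see, e.g., Karras et al., 2022). Changing the schedule therefore only rescales the points of a trajectory and changes its clock.

### 3.1 Bending of trajectories

Shaul et al. (2023) showed that the kinetic energy of a Gaussian path depends on the data through one function, their data separation function. For centered data with $v(q)=d$, it equals $1-M/d$. In the coordinates (2), their formula reads

$$\mathbb E\|\hat x_s\|^2=\mathbb E\|X\|^2-M(s).\tag{5}$$

Equation (5) determines the mean squared speed of a trajectory. A curve with prescribed speed could still turn arbitrarily often. The next lemma shows that this flow must gain kinetic energy in order to turn.

**Lemma 3.1.** *For every $q$ and all $0<a<b\le\infty$, with $\hat x_\infty:=x_1$,*

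$$\mathbb E\|\hat x_b-\hat x_a\|^2\le M(a)-M(b).$$

The proof, given in Appendix A.1, follows the tangent of the trajectory from a later time back to time $a$. The resulting point is distributed as a conditional expectation of $W_a$. Since $D_a$ is the gradient of a convex function, Jensen's inequality then forces $\mathbb E\langle\hat x_a,\hat x_b-\hat x_a\rangle\ge0$, and (5) gives the lemma.

Integrating Lemma 3.1 bounds the distance between a trajectory and its chords.

**Lemma 3.2.** *Let $0\le\alpha<\beta\le1$, and let $a,b$ be the corresponding values of $s$. Let $\bar x_t$ be the linear interpolation of $x_\alpha$ and $x_\beta$. For $\alpha<t<\beta$,*

$$\mathbb E\|x_t-\bar x_t\|^2\le\kappa(t)^2\,\big(M(a)-M(b)\big),\qquad \kappa(t)=\frac{(t-\alpha)(\beta-t)}{(1-t)(\beta-\alpha)}.\tag{6}$$

*Moreover,*

$$\int_\alpha^\beta\mathbb E\|x_t-\bar x_t\|^2dt\le\frac9{10}\Big((1-\alpha)^{1/3}-(1-\beta)^{1/3}\Big)^3\big(M(a)-M(b)\big).\tag{7}$$

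### 3.2 Polygonal approximations

Choose knots that are equally spaced in $(1-t)^{1/3}$. The coefficient in (7) is then the same on every segment, and the decrements of $M$ add up to $v(q)$. This proves our first theorem.

**Theorem 3.3.** *Let $q$ have finite variance and let $k\ge1$. Let $\bar x$ be the polygon interpolating the trajectory at the times $t_i=1-(1-i/k)^3$, $i=0,\dots,k$. Then*

$$\mathcal R_k(q)\le\mathbb E\int_0^1\|x_t-\bar x_t\|^2dt\le\frac{9}{10}\cdot\frac{v(q)}{k^3}.$$

For example, three components leave at most $3.4\%$ of the data variance, and ten leave at most $0.09\%$. The knots depend on neither the data nor the initial noise. Thus one basis of $k+1$ functions of time serves all trajectories of all datasets.

**Bounds that are uniform in time.** If the knots are allowed to depend on the function $M$, the same rate holds at every time.

**Theorem 3.4.** *Let $q$ be normalized and let $k\ge1$. There is a deterministic partition of $[0,1]$ into at most $k$ intervals, depending only on $M$ and $k$, whose interpolating polygon satisfies*

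$$\sup_{t\in[0,1]}\mathbb E\|x_t-\bar x_t\|^2\le\frac{21\,d}{k^3}.$$

The proof is in Appendix A.2. By (4), the trajectory of any Gaussian path is within mean squared distance $21(\gamma_\tau+\sigma_\tau)^2d/k^3$ of the linear span of the polygon's vertices. For variance preserving diffusions, $(\gamma_\tau+\sigma_\tau)^2\le2$.

## 4 The optimal rate in high dimensions

The variance is not the only quantity that limits bending. A dataset with few points, or one contained in a small subspace, should have simple trajectories however widely it is spread. We now account for these effects and show that the resulting bound is sharp.

**Effective dimension and main results.** Define

$$d_*(q)=\sup_{s>0}s^2M(s).$$

We always have $d_*(q)\le d$. If $q$ is supported on $n$ points, then (3) and the monotonicity of $M$ give $s^2M(s)/2\le\log n$. Hence $d_*(q)\le2\log n$.

**Theorem 4.1.** *There is a universal constant $C$ such that, for every $q$ with finite variance and every $k\ge2$,*

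$$\mathcal R_k(q)\le C\,\frac{d_*(q)}{k^3}.$$

Let $\mathcal Q(v,d,n)$ be the class of distributions on at most $n$ points of $\mathbb R^d$ with total variance at most $v$.

**Theorem 4.2.** *Let $k\ge1$.*

*(a) With the supremum taken over nonconstant, finitely supported data in all dimensions,*

$$\sup_q\frac{\mathcal R_k(q)}{v(q)}\ge\frac1{1024\,k^3}.$$

*(b) There are universal constants $c,C>0$ with the following property. If $B=\min\{v,d,\log n\}\ge Ck^3$, then some $q\in\mathcal Q(v,d,n)$ satisfies*

$$\mathbb P\big(\mathrm{Res}_k\ge cB/k^3\big)\ge0.99 .$$

The lower bounds allow the subspace to be chosen after the whole trajectory has been seen. In the worst case, this freedom gains only a constant factor over a fixed basis of functions of time. Combining Theorems 3.3, 4.1 and 4.2 gives:

> **Corollary 4.3.** *For $k\ge2$ and $\min\{v,d,\log n\}\ge Ck^3$,*
> $$\sup_{q\in\mathcal Q(v,d,n)}\mathcal R_k(q)=\Theta\!\left(\frac{\min\{v,d,\log n\}}{k^3}\right).$$

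**Proof idea.** Theorem 4.1 follows from (7) with knots that are also refined near $t=0$; see Appendix A.2. For Theorem 4.2 we need data that spends its bending budget abruptly. A random dataset does so at the noise level where its points become distinguishable, and its size determines that level.

**Lemma 4.4.** *Let $\theta>0$ and $m\ge1$. Draw $N=\lceil(1+\theta^2)^{m/2}\rceil$ independent points from $\mathcal N(0,I_m)$, and let $q$ be uniform on them. Let $\bar M$ be the average of $M$ over the draw. Then*

$$\int_0^\infty s\,\Big|\bar M(s)-\frac{m}{1+s^2}\mathbf 1_{s<\theta}\Big|\,ds\le6\sqrt m .$$

We call this dataset a *block with threshold $\theta$*. Before the threshold its denoiser is close to that of a standard Gaussian. After the threshold, Lemma 3.1 shows that the denoiser stays close to the final sample. The trajectory therefore has an approximate corner at $\theta$.

Now take a product of $K$ blocks with evenly spaced thresholds, each with variance of order $v/K$. The $K$ corners point in orthogonal directions. Missing one of these directions costs a squared error of order $(v/K)K^{-3}$ near its corner. When $K$ is a suitable multiple of $k$, a subspace of dimension $k$ misses a constant fraction of them, for a total of order $v/k^3$. Appendices A.3 and A.4 contain the full proofs.

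## 5 Related work

Low dimensional trajectories were reported by Wang & Vastola (2023), who solved the flow for Gaussian data, and were used for fast sampling by Zhou et al. (2024). Chen et al. (2025) documented the phenomenon across models and analyzed it for Gaussian and empirical distributions. Zheng et al. (2026) and Chen et al. (2026) further study the subspaces and the alignment of different trajectories. BasisFlow (2026) expands velocities in a shared temporal basis and bounds the error under temporal regularity assumptions. Gatmiry et al. (2026) approximate the drift along a trajectory by low degree polynomials, for smoothed data of bounded radius. Their approximation reaches high accuracy, but on time windows that shrink with the radius, which is at least of order $\sqrt d$ at unit variance per coordinate. To our knowledge, neither a dimension-free $k^{-3}$ bound nor a matching lower bound was known.

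Our proofs draw on several earlier ideas. Equation (5) is the kinetic energy formula of Shaul et al. (2023), who also study the separation of finite data in high dimensions. Liu et al. (2023) used Jensen's inequality to compare a flow with its interpolant. Along the reverse *stochastic* process the denoiser is a martingale, so the analogue of Lemma 3.1 is an identity; this structure underlies the analysis of Benton et al. (2024). Along the ODE, Chen et al. (2023) bound the change of the score under a Lipschitz assumption. Lemma 4.4 is a quantitative form of the known jump in the denoising error of good channel codes (Merhav et al., 2010), proved by the classical random coding argument. In diffusion models this jump is the collapse transition of Biroli et al. (2024).

## 6 Examples

**Gaussian data.** Gaussian models do not reveal the exponent $3$. For $q=\mathcal N(\mu,\Sigma)$ and every integer $J\ge1$,

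$$\mathcal R_{2J^2+1}(q)\le2^{1-J}d,\tag{8}$$

as we check in Appendix A.5. The residual thus decays at least as fast as $d\,e^{-c\sqrt k}$, up to a constant factor and uniformly in $\Sigma$.

**Higher order solvers.** Runge–Kutta methods, multistep methods, and solvers with learned scalar coefficients all form linear combinations of the initial noise and the network outputs. After $N$ evaluations, any continuous-time approximation formed in this way lies in a subspace of dimension at most $N+1$. Suppose $d\ge C(N+1)^3$. By Theorem 4.2(b), there is a normalized dataset on which every such approximation has integrated squared error at least $cd/(N+1)^3$, with probability at least $0.99$. Hence no such solver tracks the trajectory with a dimension-free order above $3/2$ in root mean square error per coordinate. This statement concerns the whole trajectory, and gives no lower bound for the endpoint alone.

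## 7 Conclusions

We showed that approximate low dimensionality of sampling trajectories follows from the structure of the exact flow, for every data distribution with finite variance. The denoising error limits how much a trajectory can bend, which gives a PCA residual of order $k^{-3}$. Products of random datasets attain this rate. Any faster dimension-free rate must therefore use further properties of the data.

We have not optimized the constants, and those in Theorems 4.1 and 4.2(b) are large. We have also not determined the rate when $k^3$ exceeds a small multiple of $\min\{v,d,\log n\}$. Learned and guided vector fields need not preserve the marginals used in Lemma 3.1, so they require a separate analysis.

## A Computations and proofs

### A.1 Bending and the denoising error

*Proof of Lemma 3.1.* Fix $a>0$ and set

$$\psi(w)=\frac1a\log\mathbb E\exp\Big(a\langle w,X\rangle-\frac{a^2}2\|X\|^2\Big).$$

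This function is convex, and $\nabla\psi=D_a$ by Bayes' rule. It lies between an affine function and $\|w\|^2/(2a)$, so all expectations below are finite.

For $s>a$, let $\tilde w_s=w_s-(s-a)\hat x_s$. Since $W_a=W_s-(s-a)X$, the vector $\tilde w_s$ has the law of $\mathbb E[W_a\mid W_s]$. Convexity and Jensen's inequality give

$$\mathbb E\langle\hat x_a,\tilde w_s-w_a\rangle\le\mathbb E\psi(\tilde w_s)-\mathbb E\psi(w_a)\le0.\tag{9}$$

Put $g(s)=\mathbb E\langle\hat x_a,\hat x_s\rangle$ and $G(s)=\int_a^sg$. The process $\hat x_s$ is almost surely continuous and bounded in $L^2$. The variables $\langle\hat x_a,\hat x_s\rangle$ are therefore uniformly integrable, and $g$ is continuous.

By (2), inequality (9) says that $G(s)\le(s-a)g(s)$. Hence $G(s)/(s-a)$ is nondecreasing, and its limit as $s\downarrow a$ is $g(a)$. For finite $b$ it follows that

$$g(b)\ge\frac{G(b)}{b-a}\ge g(a)=\mathbb E\|\hat x_a\|^2 .$$

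Using (5),

$$\mathbb E\|\hat x_b-\hat x_a\|^2=\mathbb E\|\hat x_b\|^2+g(a)-2g(b)\le\mathbb E\|\hat x_b\|^2-\mathbb E\|\hat x_a\|^2=M(a)-M(b).$$

In particular, $\hat x_s$ converges in $L^2$ as $s\to\infty$. Its limit is $x_1$, because $x_t=(x_0+\int_0^s\hat x)/(1+s)$. This proves the case $b=\infty$. ∎

*Proof of Lemma 3.2.* Suppose first that $\beta<1$. The function $\bar w_s=\bar x_t/(1-t)$ is affine in $s$ and agrees with $w_s$ at $a$ and $b$. Therefore

$$w_s-\bar w_s=\frac1{b-a}\int_a^s\!\!\int_s^b(\hat x_{s'}-\hat x_{s''})\,ds''\,ds' .$$

By Lemma 3.1, the integrand has $L^2$ norm at most $\sqrt{M(a)-M(b)}$. Also,

$$(1-t)\frac{(s-a)(b-s)}{b-a}=\kappa(t).$$

Minkowski's inequality gives (6). The case $\beta=1$ follows by taking a limit in $L^2$.

For (7), write $1-\alpha=p^3$, $1-t=y^3$ and $1-\beta=r^3$. With $\mu=y/p$ and $\nu=r/y$, both in $[0,1]$,

$$\kappa(t)=\frac{(p-y)(y-r)}{y(p-r)}\cdot\frac{(1+\mu+\mu^2)(1+\nu+\nu^2)}{1+\mu\nu+\mu^2\nu^2}.$$

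The last fraction is at most $3$ by Chebyshev's sum inequality. Since $|dt|=3y^2|dy|$,

$$\int_\alpha^\beta\kappa^2\,dt\le27\int_r^p\frac{(p-y)^2(y-r)^2}{(p-r)^2}\,dy=\frac{9}{10}(p-r)^3 .\qquad∎$$

### A.2 Choice of knots

*Proof of Theorem 3.4.* Consider the nonatomic measure $\omega(ds)=-(1+s)\,dM(s)$. Integration by parts gives

$$\omega([0,\infty))=M(0)+\int_0^\infty M(s)\,ds\le\Big(1+\frac\pi2\Big)d .$$

Let $K=\lceil k/2\rceil$. Take the $K-1$ interior knots $t=1-(i/K)^2$, together with $K-1$ knots that divide $\omega$ into $K$ equal parts. These define at most $2K-1\le k$ intervals.

On one such interval $[\alpha,\beta]$, put $P=1-\alpha$ and $Q=1-\beta$. The arithmetic–geometric mean inequality gives

$$\kappa(t)=\frac{P+Q-(1-t)-PQ/(1-t)}{P-Q}\le\frac{\sqrt P-\sqrt Q}{\sqrt P+\sqrt Q}\le\frac1{K\sqrt P}.$$

Since $1/P=1+a$, inequality (6) yields

$$\mathbb E\|x_t-\bar x_t\|^2\le\frac{(1+a)(M(a)-M(b))}{K^2}\le\frac{\omega([a,b))}{K^2}\le\frac{(1+\pi/2)d}{K^3}\le\frac{21d}{k^3}.\qquad∎$$

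*Proof of Theorem 4.1.* Write $d_*=d_*(q)$ and take the knots $t_i=1-(1-(i/k)^4)^3$. Let $s_i$ be the corresponding values of $s$, and let $M_i=M(s_i)$. Since $s_i\ge t_i\ge(i/k)^4$, we have $i^8M_i\le k^8d_*$. Also $M_k=0$.

On $[t_1,1]$, use the interpolating polygon. For $i\ge1$ we have $(i+1)^4-i^4\le15i^3$. By (7) and summation by parts, the error on this interval is at most

$$\frac{15^3}{k^{12}}\sum_{i=1}^{k-1}i^9(M_i-M_{i+1})\le\frac{15^3}{k^{12}}\sum_{i=1}^{k-1}9i^8M_i\le\frac{9\cdot15^3\,d_*}{k^3}.$$

On $[0,t_1]$, use the tangent line at $t_1$. With $b=s_1$, this line is $\ell_t=(1-t)(w_b+(s-b)\hat x_b)$, and

$$x_t-\ell_t=(1-t)\int_s^b(\hat x_b-\hat x_{s'})\,ds' .$$

Lemma 3.1 and $M(s')\le d_*/s'^2$ give $\mathbb E\|x_t-\ell_t\|^2\le d_*\log^2(b/s)$. Since $dt\le ds$, the error on $[0,t_1]$ is at most $2bd_*$. For $k\ge2$ we have $t_1\le3/k^4$, and hence $b\le4/k^4$. The two pieces form a continuous polygon with $k$ segments, which proves the theorem. ∎

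### A.3 Random blocks

In this subsection and the next, expectations include the draw of the dataset. For a block, $X$ is then standard Gaussian. So are $x_1$ and $w_s/\sqrt{1+s^2}$, because they have the required marginals given the dataset.

We will use the following fact. Projecting a standard Gaussian vector $\xi\in\mathbb R^m$ radially onto the sphere of radius $\sqrt m$ has mean squared cost

$$\mathbb E(\|\xi\|-\sqrt m)^2\le\frac{\mathbb E(\|\xi\|^2-m)^2}{m}=2.\tag{10}$$

*Proof of Lemma 4.4.* Let $R=\frac m2\log(1+\theta^2)$, so that $N-1\le e^R\le N$. Denote the points by $c_1,\dots,c_N$ and the standard Gaussian density by $\varphi$. Let $H$ be the entropy of $X$ given $W_\theta$ and the dataset. By symmetry we may take $X=c_1$, and then

$$H=\mathbb E\log\Big(1+\sum_{i\ge2}\frac{\varphi(W_\theta-\theta c_i)}{\varphi(Z)}\Big).$$

For $i\ge2$, the average of $\varphi(w-\theta c_i)$ is the density of $\mathcal N(0,(1+\theta^2)I)$ at $w$. Applying Jensen's inequality to these points gives

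$$H\le\mathbb E\log(1+e^Y),\qquad Y=\frac{\|Z\|^2}2-\frac{\|W_\theta\|^2}{2(1+\theta^2)}.$$

The variable $Y$ is half the difference of two $\chi^2_m$ variables, so $\mathbb E|Y|\le\sqrt{2m}$. Thus $H\le\log2+\sqrt{2m}\le3\sqrt m$.

Averaging (3) over the dataset gives

$$\int_0^\theta s\bar M(s)\,ds=\log N-H,\qquad\int_0^\infty s\bar M(s)\,ds\le\log N .$$

Consequently,

$$\int_\theta^\infty s\bar M(s)\,ds\le H,\qquad\int_0^\theta s\Big(\frac m{1+s^2}-\bar M(s)\Big)ds=R-\log N+H\le H .$$

The last integrand is nonnegative, since orthogonality of conditional expectation gives

$$\frac m{1+s^2}-\bar M(s)=\mathbb E\Big\|D_s(W_s)-\frac{s}{1+s^2}W_s\Big\|^2 .\tag{11}$$

Adding the two bounds proves the lemma. ∎

**Lemma A.1.** *Let $\rho(s)=\sqrt{1+s^2}$. For a block with threshold $\theta\in[1,2]$, there are random vectors $\zeta,\delta$ with $\|\zeta\|=\sqrt m$ and $\|\delta\|\ge\sqrt m/10$ such that, for $s\in[1,2]$,*

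$$\hat x_s=\rho'(\min\{s,\theta\})\,\zeta+\mathbf 1_{s\ge\theta}\,\delta+r_s,\qquad\mathbb E\int_1^2\|r_s\|^2ds\le40\sqrt m .$$

*Proof.* Define $e_s=\hat x_s-\frac s{1+s^2}w_s$ for $s<\theta$, and $e_s=\hat x_s-x_1$ for $s\ge\theta$. Use (11) before the threshold and Lemma 3.1 after it. Lemma 4.4 then gives $\mathbb E\int_1^2\|e_s\|^2ds\le6\sqrt m$.

For $s<\theta$ we have $(w_s/\rho(s))'=e_s/\rho(s)$. Let $\zeta_0$ be the value of $w_s/\rho(s)$ at $s=1$. For $1\le s<\theta$,

$$\hat x_s=\rho'(s)\zeta_0+e_s+\rho'(s)\int_1^s\frac{e_{s'}}{\rho(s')}\,ds' .$$

Since $\rho'\le1\le\rho$, it follows that

$$\mathbb E\int_1^2\big\|\hat x_s-\rho'(s)\zeta_0\mathbf 1_{s<\theta}-x_1\mathbf 1_{s\ge\theta}\big\|^2ds\le24\sqrt m .$$

Replace $\zeta_0$ and $x_1$ by their radial projections $\zeta$ and $\xi$ onto the sphere of radius $\sqrt m$. By (10), the error becomes at most $(\sqrt{24}+\sqrt2)^2\sqrt m\le40\sqrt m$. Finally, set $\delta=\xi-\rho'(\theta)\zeta$. Then $\|\delta\|\ge(1-2/\sqrt5)\sqrt m\ge\sqrt m/10$. ∎

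### A.4 Lower bounds

We first isolate the geometric step. Write $\tau_+=\max\{\tau,0\}$.

**Lemma A.2.** *Partition an interval $T$ into intervals $T_1,\dots,T_K$ of length $L$, with midpoints $\tau_j$. Let*

$$y_\tau=\sum_{j=1}^K(\tau-\tau_j)_+\,\delta_j+g_\tau ,$$

*where the $\delta_j$ are pairwise orthogonal and have norm at least $\eta$. Put*

$$\mathcal E(g)=\sum_{j=1}^K\ \min_{\ell\text{ affine}}\int_{T_j}\|g_\tau-\ell_\tau\|^2d\tau .$$

*Then every affine subspace $V$ of dimension at most $k\le K$ satisfies*

$$\Big(\int_T\operatorname{dist}(y_\tau,V)^2d\tau\Big)^{1/2}\ge\eta\sqrt{\frac{(K-k)L^3}{192}}-\sqrt{\mathcal E(g)} .$$

*Proof.* Fix $p\in V$, and let $\Pi$ project onto the orthogonal complement of $V-p$. The left side equals $\|\Pi(y-p)\|_{L^2(T)}$.

Let $S$ be the orthogonal projection in $L^2(T;\mathbb R^d)$ that subtracts the best affine fit on each $T_j$. It commutes with $\Pi$ and annihilates constants. The left side is therefore at least

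$$\|\Pi Sy\|_{L^2}\ge\|\Pi S(y-g)\|_{L^2}-\sqrt{\mathcal E(g)} .$$

On $T_j$, the function $S(y-g)$ equals $(|\tau-\tau_j|/2-L/8)\delta_j$. The scalar factor has squared integral $L^3/192$. Finally, $\sum_j\|\Pi\delta_j\|^2\ge\eta^2(K-k)$, because the $\delta_j$ are orthogonal and $I-\Pi$ has trace at most $k$. ∎

For a product distribution, the denoiser acts separately on each factor. Each group of coordinates of a trajectory is thus a trajectory of the corresponding factor.

*Proof of Theorem 4.2(a).* Let $K=2k$, $\tau_j=(j-\frac12)/K$ and $\theta_j=\tau_j/(1-\tau_j)$. Fix $\epsilon>0$. For each $j$, take an $m$-dimensional block with threshold $\epsilon\tau_j$ and multiply its points by $b_j=\epsilon(1-\tau_j)$. Let $q$ be the product of these $K$ datasets. Then

$$\mathbb E\,v(q)\le\sum_jb_j^2m\le\epsilon^2mK/3.\tag{12}$$

Multiplying data by $b$ changes its denoising error to $b^2M(bs)$. By Lemma 4.4, as $m\to\infty$ the averaged error $\bar M_j$ of factor $j$ satisfies

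$$\frac{\bar M_j(s)}{b_j^2m}\longrightarrow\frac{\mathbf 1_{s<\theta_j}}{1+b_j^2s^2}$$

in measure on bounded intervals. Note that $b_js\le\epsilon$ for $s<\theta_j$.

Within factor $j$, let $\xi_j$ be the final sample and put $r_s=\hat x_s-\xi_j\mathbf 1_{s\ge\theta_j}$. Before $\theta_j$, equation (5) gives $\mathbb E\|r_s\|^2=b_j^2m-\bar M_j(s)$. After $\theta_j$, Lemma 3.1 gives $\mathbb E\|r_s\|^2\le\bar M_j(s)$. Hence $\mathbb E\|r_s\|^2/(\epsilon^2m)$ is bounded by $1$, and it is at most $\epsilon^2$ plus a term that tends to zero in measure on bounded intervals.

Integrating (2), the trajectory of this factor is

$$x_t=(1-t)x_0+(t-\tau_j)_+\frac{\xi_j}{1-\tau_j}+(1-t)\int_0^sr_{s'}\,ds' .$$

The last term has second moment at most $\frac1s\int_0^s\mathbb E\|r_{s'}\|^2ds'$. By dominated convergence, the integral of this quantity over $t\in[0,1]$ is at most $\epsilon^2m(\epsilon^2+o(1))$.

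The vector $\xi_j/(1-\tau_j)$ has law $\mathcal N(0,\epsilon^2I_m)$. Replace it by its radial projection $\delta_j$ of norm $\epsilon\sqrt m$. By (10), the mean squared cost is at most $2\epsilon^2$.

The full trajectory now has the form required in Lemma A.2, with $L=1/K$, $\eta=\epsilon\sqrt m$ and $\mathbb E\,\mathcal E(g)\le K\epsilon^2m(\epsilon^2+o(1))$. Minkowski's inequality gives

$$\sqrt{\mathbb E\,\mathcal R_k(q)}\ge\epsilon\sqrt m\left(\sqrt{\frac{K-k}{192K^3}}-\epsilon\sqrt K-o(1)\right).$$

Compare this with (12), and let $m\to\infty$ and then $\epsilon\to0$. The supremum of $\mathcal R_k(q)/v(q)$ is at least $(K-k)/(64K^4)=1/(1024k^3)$. ∎

*Proof of Theorem 4.2(b).* Let $K=700k$ and $m=\lfloor B/(4K)\rfloor$. For $C$ large enough, $m\ge B/(8K)$. Partition $[1,2]$ into $K$ equal intervals with midpoints $\theta_j$.

Let $q$ be the product of $m$-dimensional blocks with these thresholds, with the remaining $d-Km$ coordinates set to zero. Each block has at most $2\cdot5^{m/2}\le e^{2m}$ points. Thus $q$ has at most $e^{2Km}\le n$ points.

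Apply Lemma A.1 to each block and integrate (2). On $[1,2]$,

$$w_s=\sum_{j=1}^K(s-\theta_j)_+\delta_j+g_s,\qquad g_s'=f_s+r_s .$$

Here the $\delta_j$ are orthogonal with norm at least $\sqrt m/10$, and $\mathbb E\int_1^2\|r_s\|^2ds\le40K\sqrt m$. Block $j$ of $f_s$ is $\rho'(\min\{s,\theta_j\})\zeta_j$. Since $0\le\rho''\le8^{-1/2}$ on $[1,2]$, the function $f$ is $\sqrt{Km/8}$-Lipschitz.

On the $j$-th interval, apply the Poincaré–Wirtinger inequality to $g_s-sf_{\theta_j}$. Summing over $j$ gives

$$\mathcal E(g)\le\frac{2}{\pi^2K^2}\Big(\frac m{96K}+\int_1^2\|r_s\|^2ds\Big).$$

Let $\Omega$ be the event that the last integral is at most $10^{-5}m$. By Markov's inequality,

$$\mathbb P(\Omega^c)\le4\cdot10^6\,K/\sqrt m\le1/200,$$

provided $B\ge Ck^3$ with $C$ large enough. On $\Omega$ we have $\sqrt{\mathcal E(g)}\le0.003\sqrt m/K$.

Let $V$ be any affine subspace of dimension at most $k$. Its linear span $U$ has dimension at most $k+1\le K/2$. On $\Omega$, Lemma A.2 gives

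$$\Big(\int_1^2\operatorname{dist}(w_s,U)^2ds\Big)^{1/2}\ge\Big(\frac1{\sqrt{38400}}-0.003\Big)\frac{\sqrt m}K\ge0.002\,\frac{\sqrt m}{K}.$$

Since $x_t=w_s/(1+s)$ and $dt=ds/(1+s)^2$,

$$\int_0^1\operatorname{dist}(x_t,V)^2dt\ge\frac1{81}\int_1^2\operatorname{dist}(w_s,U)^2ds\ge\frac{cB}{k^3}.$$

This holds for all $V$ simultaneously on $\Omega$.

It remains to fix the dataset. By Markov's inequality, the draws for which $\Omega^c$ has conditional probability above $0.01$ have probability at most $1/2$. Since $\mathbb E\,v(q)\le Km\le v/4$, the draws with $v(q)>v$ have probability at most $1/4$. Any draw outside these two sets proves the claim. ∎

### A.5 Gaussian data

*Proof of equation (8).* The trajectory is $x_t=t\mu+((1-t)^2I+t^2\Sigma)^{1/2}x_0$. We rewrite it as

$$x_t=t(\mu+\Sigma^{1/2}x_0)+F(t),\qquad F(t)=(1-t)\,h\Big(\frac t{1-t}\Sigma^{1/2}\Big)x_0,$$

where $h(z)=\sqrt{1+z^2}-z$. The function $h$ is analytic with $|h|\le1$ on the right half-plane. Hence $F$ is analytic with $\|F\|\le\|x_0\|$ on the disc $|t-\frac12|<\frac12$.

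Consider the intervals $[2^{-j-1},2^{-j}]$, $j=1,\dots,J$, and their reflections about $\frac12$. On each of them, approximate $F$ by its first $J$ Taylor terms at the midpoint. Cauchy's estimates bound the error by $\frac32\,3^{-J}\|x_0\|$. On the remaining set, which has length $2^{-J}$, approximate $F$ by zero.

The $2J^2$ Taylor coefficients and the vector $\mu+\Sigma^{1/2}x_0$ span a subspace with expected residual at most $(\frac94\,9^{-J}+2^{-J})d\le2^{1-J}d$. ∎
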